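# Recomputation versus Memory for Non-Oscillating Expressions of Streamed Sums: A Characterization by Perturbation Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much recomputation and memory are needed to approximate a fixed real expression to a fixed relative precision. The expression may contain arithmetic operations, square roots, exp, ln, arctan, and sin and cos of bounded arguments. Its arguments are sums whose terms can be regenerated in repeated passes. A parameter $L$ bounds the number of their digits that matter. The cost of a randomized evaluator is its memory, added up over all passes; time and random bits are free.

We prove that a perturbation analysis determines this cost. For every expression there is one finite family of affine functions of the arguments such that the least cost equals the number of leading digits of these functions on which the result depends. Equality holds up to constant factors, an additive term $O(\log^2L)$, and a change of the fixed output precision. For algebraic expressions, the cost is either $O(\log^2L)$ at every precision or $\Theta(L)$ at all sufficiently high precisions. With exp and ln, intermediate costs such as $\Theta(\sqrt L)$ occur.

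## 1 Introduction

Exact real arithmetic responds to cancellation by computing again. When the approximations of the arguments turn out to be too coarse, the arguments are generated once more and longer approximations are stored.

Keshishzadeh and Groote [1] asked for formal reasons why such recomputation is essential. Their instrument is the condition number: they recompute in $x_1+x_2$, $e^x$ or $\ln x$ because it is unbounded there. They also observed that rewriting an expression sometimes removes the cancellation, and they knew of no general scheme for doing so.

A large condition number shows that many digits of the arguments influence the result. It does not show that an evaluator has to store these digits, or to generate the arguments many times. To prove that recomputation is unavoidable, one must limit the memory and then rule out every algorithm, including those that rewrite the expression or use modular arithmetic and randomness.

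In this article we do so for all non-oscillating expressions in the grammar of [1], extended with variables. The arguments arrive as sums of terms, like the Riemann and Taylor sums of [1]. Generating all terms once is a *pass*. We count passes and memory, but not running time. Our results, for a fixed expression and a fixed output precision, are as follows.

1. Every such expression has a finite family of affine functions with the following property: extracting enough leading digits of these functions is an optimal way to evaluate it (Theorem 3.1). Optimality is up to constant factors, an additive $O(\log^2L)$, and a change of the output precision.
2. For algebraic expressions, and more generally for globally subanalytic ones, the cost is polylogarithmic or linear in $L$. For algebraic expressions the case is decidable (Theorem 7.1). With exp and ln there are intermediate costs (Theorem 7.2).
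3. For a function that is analytic on a compact box, memory $O(S)$ and $O(L\log^2L/S)$ passes suffice whenever $\log^2L\le S\le L$ (Theorem 8.1). If its zero set has a regular curved piece, passes times memory is $\Omega(L)$, even for ordinary binary expansions (Theorem 8.2).

For example, $x_1+x_2$ and $\ln x$ have cost $O(\log^2L)$, although they are ill conditioned. The polynomial $(x_2-x_1^2)^2+x_1^6$ has cost $\Theta(L)$, although it never changes sign and vanishes at only one point.

**Overview.** Section 2 fixes the model. Section 3 introduces the perturbation analysis and states the main theorem. Its upper bound is proved in Section 4 and its lower bound in Sections 5 and 6. Section 7 classifies expressions, and Section 8 treats analytic ones. Sections 9 and 10 contain related work and conclusions. Auxiliary results are proved in Appendix A.

## 2 Expressions, Passes & Memory

We write $\log$ for the binary logarithm and $\|\cdot\|$ for the maximum norm. Implied constants may depend on the expression, the precision, and the curves or affine functions under discussion. They never depend on $L$.

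### 2.1 Expressions

We consider the grammar

$$E::=c\mid x_i\mid -E\mid E+E\mid E\cdot E\mid \tfrac1E\mid\sqrt E\mid e^E\mid\ln E\mid\arctan E\mid\sin E\mid\cos E,$$

where $c$ is rational and $1\le i\le d$. An expression is *non-oscillating* if the arguments of sin and cos are bounded on its domain. It is then definable in the o-minimal structure $\mathbb R_{\mathrm{an},\exp}$. Below, *definable* refers to this structure, with real parameters.

We use the following facts from [2, 3].

* **(F1)** A definable function $g(t)$ is analytic, and constant or strictly monotone, for large $t$. Hence it has a limit in $[-\infty,\infty]$, and any two such functions are eventually comparable. In particular, $g=O(t)$ implies $g'=O(1)$.
* **(F2)** A point can be chosen definably from each member of a definable family of nonempty sets.
* **(F3)** The members of a definable family can be partitioned into a uniformly bounded number of connected analytic submanifolds, compatibly with finitely many given definable sets.

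**Definition 1.** A *problem* is a definable $C^1$ function $f:D\to\mathbb R\setminus\{0\}$ on a nonempty open set $D\subseteq\mathbb R^d$.

As in [1], zero is excluded because errors are relative. We measure them by Olver's distance [4]:

$$\rho(u,v)=|\ln(u/v)|\ \text{ if }uv>0,\qquad \rho(0,0)=0,\qquad \rho(u,v)=\infty\ \text{ otherwise.}$$

If $\rho(u,v)\le\tau\le1$, then $|u-v|\le2\tau|u|$. If $|u-v|\le\tau|u|$ and $\tau\le\frac12$, then $\rho(u,v)\le2\tau$.

For real $L\ge1$, let $D_L$ consist of the points $x$ with $\|x\|\le2^L$ such that

$$y\in D\quad\text{and}\quad\sum_i|\partial_if(y)|\le2^L|f(y)|\qquad\text{whenever }\|y-x\|\le2^{-L}.$$

These sets form an increasing definable family with union $D$. Integrating along a segment gives

$$x\in D_L,\ \|\bar x-x\|\le2^{-L-1}\ \Longrightarrow\ \bar x\in D_{L+1},\ \ \rho(f(x),f(\bar x))\le2^L\|\bar x-x\|.\tag{1}$$

### 2.2 Evaluators

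Let $L\ge3$ and $p\ge0$ be integers. An *input* is a sequence $a_1,\dots,a_N\in\mathbb Q^d$ with $N\le L^2$ whose sum $x$ lies in $D_L$.

**Definition 2.** An *evaluator* reads the input from left to right in $R$ passes. During pass $j$ its state consists of $S_j\ge1$ bits. Each new state is an arbitrary function of the previous state, the current term, its position, the pass number, and a random seed independent of the input. The output is a rational number determined by the last state and the seed.

The evaluator has *precision* $p$ if, on every input, its output $o$ satisfies $\rho(o,f(x))\le2^{-p}$ with probability at least $2/3$. Its *cost* is $S_1+\dots+S_R$. The least cost at precision $p$ is denoted by $C(L,p)$.

Thus an evaluator with $S$ bits of memory must generate its arguments at least $C(L,p)/S$ times. One pass with $O(L)$ bits always suffices: round the terms to multiples of $2^{-3L-p}$, add them modulo $2^{L+2}$, and use (1). Hence $C(L,p)=O(L)$.

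Our lower bounds use a standard observation from communication complexity [5]. Fix the seed of an evaluator of cost $C$, and cut the input at a fixed position. The *transcript* lists the states at the cut and at the end of every pass. There are at most $2^{2C}$ transcripts, and the transcript determines the output. Each listed state depends only on its predecessor and on one part of the input. Therefore the inputs with a given transcript form a *rectangle*: the product of a set of first parts and a set of second parts.

## 3 Sensitivity of Expressions to Perturbations of Affine Functions

For a finite set $A$ of real affine functions on $\mathbb R^d$, put

$$\rho_A(x,\bar x)=\max_{\ell\in A}\rho(\ell(x),\ell(\bar x)).$$

We call $A$ a *family* if it contains the coordinate functions.

**Definition 3.** The *digit demand* $b_A(L,p)$ of a family $A$ is the supremum of the numbers $b\ge0$ for which there are $x,\bar x\in D_L$ with

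$$\rho_A(x,\bar x)\le2^{-b}\qquad\text{and}\qquad\rho(f(x),f(\bar x))>2^{-p}.\tag{2}$$

The supremum of the empty set is $0$.

So $b_A$ counts the leading digits of the numbers $\ell(x)$ that are needed to fix $p$ digits of $f(x)$. It is definable, and (1) gives $b_A(L,p)\le2L+p+2$. By (F1), $b_A(L+1,p)=b_A(L,p)+O(1)$.

The analysis in [1] corresponds to the family of coordinates. If $D$ is an orthant and $\sum_i|x_i\partial_if/f|\le\kappa$ with $\kappa\ge1$, that family has demand at most $p+\log\kappa$.

Other families can do much better. For $\ln x$, the inequality $|x\ln x|^{-1}\le x^{-1}+|x-1|^{-1}$ shows that $\{x,x-1\}$ has demand at most $p+1$. For $\sqrt{x_1}-\sqrt{x_2}$, multiplication by the conjugate shows the same for $\{x_1,x_2,x_1-x_2\}$.

**Theorem 3.1.** *For every problem $f$ there is a family $A$ with the following properties.*

i. *For every $p$,* $\;C(L,p)=O\big(b_A(L,p+1)+\log^2L\big)$.

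ii. *For every $p$ there is a $p'$ such that* $\;b_A(L,p)=O\big(C(L,p')+\log L\big)$.

The family depends on neither $L$ nor $p$. In this model, isolating affine functions of the arguments is therefore a complete scheme of rewriting: no other method improves on it beyond the stated error terms.

## 4 Approximating Expressions by Probing Affine Functions

Part i of Theorem 3.1 holds for every family. A *probe* of a real number $z$, with multiplier $\theta$ and tolerance $\varepsilon$, returns $\theta z$ modulo $1$ with error at most $\varepsilon$. Lemma 1 (see Appendix A) recovers the leading digits of $z$ from a few probes.

**Theorem 4.1.** *For every problem, family $A$ and precision $p$, there is an evaluator with $O(\log L)$ passes. It uses $O(b_A(L,p+1)+\log L)$ bits in the last pass and $O(\log L)$ bits in every other pass.*

*Proof.* We may assume that $L$ is large. Draw $v$ uniformly from the cube $\|v\|\le2^{-L-p-2}$ and put $y=x+v$. By (1), $y\in D_{L+1}$ and $\rho(f(x),f(y))\le2^{-p-2}$. With probability $1-o(1)$, every nonconstant $\ell\in A$ satisfies $2^{-2L}\le|\ell(y)|\le2^{2L}$.

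We have

$$\theta\ell(y)=\theta\ell(v)+\sum_i\theta\big(\ell(a_i)-\ell(0)\big).$$

Rounding the summands and adding them modulo $1$ performs a probe of $\ell(y)$ in one pass, with $\log(1/\varepsilon)+O(\log L)$ bits.

Apply Lemma 1 to each nonconstant $\ell\in A$, with $n=2L$ and $b=\lfloor b_A(L+1,p+1)\rfloor+2$. Perform all the final probes together in the last pass. This respects the stated bounds. With probability $1-o(1)$ it yields numbers $z_\ell$ with $\rho(z_\ell,\ell(y))\le2^{-b}$.

Choose any $\bar y\in D_{L+1}$ satisfying these same inequalities. One exists, namely $y$. Then $\rho_A(y,\bar y)\le2^{-(b-1)}$, and $b-1>b_A(L+1,p+1)$. Hence $\rho(f(y),f(\bar y))\le2^{-p-1}$. Output a rational number within distance $2^{-p-2}$ of $f(\bar y)$. The three errors add up to at most $2^{-p}$. ∎

Algorithm 1 summarizes this evaluator.

> **Algorithm 1.** COMPUTE$(f,A,L,p)$
>
> 1. Draw the perturbation $v$.
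> 2. For each nonconstant $\ell\in A$, locate the magnitude of $\ell(x+v)$ by bisection, with one pass per step.
> 3. In one further pass, read $b$ leading digits of all these numbers.
> 4. Return an approximation of $f$ at a point of $D_{L+1}$ that agrees with these digits.

## 5 Bounding the Cost from Below along Two Curves

We now show that a problem is expensive if it distinguishes two curves on which *every* affine function has many leading digits in common.

**Theorem 5.1.** *Let $x(t),\bar x(t)\in D_t$ and $g(t)$ be definable for large $t$, with $g(t)\to\infty$ and $g(t)=O(t)$. Suppose that $\rho(f(x(t)),f(\bar x(t)))>2^{-p}$ and that*

$$\rho\big(\ell(x(t)),\ell(\bar x(t))\big)=O(2^{-g(t)})$$

*for every affine function $\ell$, with a constant depending on $\ell$. Then*

$$g(L)\le2(d+1)\,C(L,p+2)+O(\log L).$$

*Proof.* **Choice of coordinates.** Two nonzero definable germs at $+\infty$ have the same *order* if their quotient has a finite nonzero limit. In that case, subtracting a multiple of one from the other gives zero or a germ of lower order. Germs of distinct orders are linearly independent.

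The germs $\ell(x(t))$ form a finite-dimensional vector space. Choosing one germ of each order that occurs therefore gives a basis, and we may include the germ $1$. Lift this basis to affine functions, and add a basis of the affine functions whose germ is zero. We obtain affine coordinates $\ell_1,\dots,\ell_d$ on $\mathbb R^d$ such that the nonzero germs among $1$ and $h_i=\ell_i\circ x$ have distinct orders.

Put $\bar h_i=\ell_i\circ\bar x$, so that $\bar h_i=h_i(1+O(2^{-g}))$. Number the coordinates so that eventually $|h_i(t)|\ge2^{-2t}$ for $i\le r$ and $|h_i(t)|<2^{-2t}$ for $i>r$. We have $r\ge1$, since otherwise $\|x(t)-\bar x(t)\|=O(2^{-2t})$, which contradicts (1). For $i\le r$ we have $\ln|h_i|=O(t)$. Thus Proposition 1 applies to $h_1,\dots,h_r$ and to $\bar h_1,\dots,\bar h_r$.

**A Fourier estimate.** Let $L$ be large and $I=[L-2,L-1]$. Define curves $y,\bar y:I\to\mathbb R^r$ by

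$$y_i(t)=\frac{h_i(t)}{h_i(L)},\qquad\bar y_i(t)=\frac{\bar h_i(t)}{h_i(L)}.$$

Since $h_i'/h_i$ is bounded, their coordinates lie between two positive constants. By Proposition 1, their first $r+1$ derivatives are bounded. For each curve, the determinant of the first $r$ derivatives is $\Omega(L^{-r(r+1)})$ in absolute value. By (F1), $\|y-\bar y\|=O(2^{-g(L)})$ on $I$.

It follows that for every interval $J\subseteq I$ and every $\xi\in\mathbb R^r$,

$$\left|\int_J\big(e^{\mathrm i\xi\cdot y(t)}-e^{\mathrm i\xi\cdot\bar y(t)}\big)\,dt\right|\le L^{O(1)}\,2^{-g(L)/(d+1)}.\tag{3}$$

Indeed, for $|\xi|\le2^{rg(L)/(r+1)}$ we use the closeness of the curves. For larger $|\xi|$ we apply Proposition 2 to each curve.

**The inputs.** Let $x_0+Tw$, with $T$ linear, be the point whose $\ell$-coordinates are

$$(h_1(L)w_1,\dots,h_r(L)w_r,0,\dots,0).$$

For $u\in[0,1]^r$ and $w\in\mathbb R^r$, consider the input with the two terms

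$$[Tu],\qquad[x_0+T(w-u)],$$

where $[\cdot]$ rounds each coordinate down to a multiple of $2^{-2L}$. For $w=y(t)$ its sum is $x(t)+O(2^{-2L})$. By (1), this sum lies in $D_L$, and its value under $f$ is within distance $O(2^{-L})$ of $f(x(t))$. The same holds for $\bar y$ and $\bar x$.

Take an evaluator of precision $p+2$ and cost $C$. Let $t\in I$ and $u\in[0,1]^r$ be uniform and independent. By averaging, we can fix the seed so that the success probabilities $P$ for $w=y(t)$ and $\bar P$ for $w=\bar y(t)$ satisfy $P+\bar P\ge4/3$.

**The transcripts.** Cut the input between its two terms. A transcript $\pi$ occurs exactly when $u\in V_\pi$ and $w-u\in V'_\pi$, for certain measurable subsets of a fixed bounded cube. Given $w$ on one of the curves, its probability is

$$q_\pi(w)=(\mathbf 1_{V_\pi}*\mathbf 1_{V'_\pi})(w).$$

This function is continuous. By the Cauchy–Schwarz inequality and Plancherel's theorem, $\|\widehat{q_\pi}\|_1=O(1)$.

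Let $o_\pi$ be the output belonging to $\pi$, and put

$$J_\pi=\{t\in I:\rho(o_\pi,f(x(t)))\le2^{-p-1}\}.$$

This is an interval, because $f(x(t))$ is eventually monotone. The output $o_\pi$ can be correct for $w=y(t)$ only if $t\in J_\pi$. By the triangle inequality, it can be correct for $w=\bar y(t)$ only if $t\notin J_\pi$. Hence

$$\frac13\le P+\bar P-1\le\sum_\pi\int_{J_\pi}\big(q_\pi(y(t))-q_\pi(\bar y(t))\big)\,dt.$$

By Fourier inversion and (3), the right-hand side is at most $2^{2C}L^{O(1)}2^{-g(L)/(d+1)}$. Taking logarithms proves the theorem. ∎

The two terms in this proof have $O(L)$ binary digits. The bound therefore also holds if every term of the input must be zero or $\pm2^j$ times a coordinate vector.

## 6 Finding One Optimal Family

Theorem 5.1 involves all affine functions, whereas Algorithm 1 can probe only finitely many. In this section we close that gap.

A *frame* is an ordered basis $F=(\ell_0,\dots,\ell_d)$ of the space of affine functions. For $\eta>0$ put

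$$W_i(F)=\operatorname{span}(\ell_i,\dots,\ell_d),\qquad U(F,\eta)=\{x:|\ell_{i+1}(x)|\le\eta|\ell_i(x)|\text{ for }0\le i<d\}.$$

An affine function $\ell$ *improves $A$ at $F$* if, for some $i$,

$$\ell\in W_i(F)\setminus\operatorname{span}(A\cap W_i(F)).$$

Define $B_A(F,p,\eta;L)$ like $b_A(L,p)$, with the additional requirement $x\in U(F,\eta)$ in (2). For fixed $A$ it is a definable function of $F,p,\eta,L$.

A definable function $g\ge0$ with $g(L)=O(L)$ is *excessive* if, for every $p$, the quotient $g(L)/(C(L,p)+\log L)$ is unbounded as the integer $L$ tends to infinity. Such a function tends to infinity. Positive multiples and finite minima of excessive functions are excessive, the latter by (F1). Part ii of Theorem 3.1 says that none of the functions $b_A(\cdot,p)$ is excessive.

A frame $F$ is *$(A,p,g)$-critical* if, for every $\eta>0$, we have $B_A(F,p,\eta;L)>g(L)$ for all large $L$. If it is not, then by (F1) there is an $\eta$ with $B_A(F,p,\eta;L)\le g(L)$ for all large $L$. A critical frame remains critical when $A$ or $g$ decreases, or when $p$ increases.

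### 6.1 One Precision and One Growth Rate

**Theorem 6.1.** *For every $p$ and every excessive $g$, there is a family $A^*$ with $b_{A^*}(L,p)\le g(L)$ for all large $L$.*

*Proof.* Let $A_F$ consist of a frame $F$ and the coordinates. Suppose that $F$ is $(A_F,p,g)$-critical. For every $\eta>0$ there are then $t\ge1/\eta$ and $x,\bar x\in D_t$ with

$$x\in U(F,\eta),\qquad\rho_{A_F}(x,\bar x)\le2^{-g(t)},\qquad\rho(f(x),f(\bar x))>2^{-p}.$$

By (F2) we can choose them as definable functions of $\eta$. By (F1), $t(\eta)$ is invertible near $0$. We may thus use $t$ as the parameter, and $\eta(t)\to0$.

No affine function improves $A_F$ at $F$. By Lemma 3, the two curves satisfy the hypotheses of Theorem 5.1. That theorem contradicts the assumption that $g$ is excessive.

So every frame has an $\eta_F$ with $B_{A_F}(F,p,\eta_F;L)\le g(L)$ for large $L$. By Lemma 2, finitely many of the sets $U(F,\eta_F)$ cover $\mathbb R^d$. Let $A^*$ be the union of the corresponding families $A_F$. ∎

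### 6.2 All Precisions and All Growth Rates

Let $X_A$ be the set of frames that are $(A,p,g)$-critical for some $p$ and some excessive $g$.

**Theorem 6.2.** *For every family $A$ there are finitely many affine functions such that, at each $F\in X_A$, one of them improves $A$.*

*Proof.* We first show that a bounded number of functions suffices for every finite subset of $X_A$, and then use compactness.

**Critical frames can be improved.** Fix $p$ and an excessive $g$. Take $A^*$ from Theorem 6.1 for $p$ and $g/2$. We claim that at every $(A,p,g)$-critical frame $F$, some member of $A^*$ improves $A$.

Otherwise, Lemma 3 gives $\eta$ and $c$ such that $\rho_{A^*}(x,\bar x)\le c\rho_A(x,\bar x)$ whenever $x\in U(F,\eta)$ and $\rho_A(x,\bar x)\le\eta$. Criticality then gives $b_{A^*}(L,p)\ge g(L)-\log c$ for large $L$. This contradicts the choice of $A^*$.

**A definable ordering of frames.** Write $F_0\preceq_pF$ if for every $\eta>0$ there is an $\eta_0>0$ such that

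$$B_A(F_0,p,\eta_0;L)\le B_A(F,p,\eta;L)\qquad\text{for all large }L.$$

This relation is reflexive and transitive. It is also total. Indeed, if it fails, then by (F1) there is an $\eta$ for which the reverse inequality eventually holds for every $\eta_0$, so $F\preceq_pF_0$.

The sets $Y(F_0,p)=\{F:F_0\preceq_pF\}$ belong to a single definable family, which does not involve $g$. By (F3), there is a number $m$ such that each of them is a union of at most $m$ connected analytic manifolds on which all the sets $A\cap W_i(F)$ are constant.

**One function for each manifold.** Fix an inner product on the affine functions. Let $\Sigma_F$ be the set of unit vectors $\ell$ such that, for some $i$, $\ell$ lies in $W_i(F)$ and is orthogonal to $A\cap W_i(F)$. This set is compact, and its members improve $A$ at $F$.

Suppose that $F_0$ is $(A,p,g)$-critical with $g$ excessive. Then so is every frame in $Y(F_0,p)$. Let $Z$ be one of the manifolds above. By the first step, $Z$ is covered by finitely many sets $\{F:\ell\in W_i(F)\}$, where $\ell\in A^*$ lies outside the space $\operatorname{span}(A\cap W_i)$, which is constant on $Z$.

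Each of these sets is the zero set of a polynomial in $F$, namely a sum of squares of minors. The product of these polynomials vanishes on the connected analytic manifold $Z$, so one of them does. Project the corresponding $\ell$ onto the orthogonal complement of $\operatorname{span}(A\cap W_i)$ and normalize it. The result lies in $\Sigma_F$ for every $F\in Z$.

**Compactness.** Finitely many frames in $X_A$ are critical for a common $p$ and a common excessive $g$. They lie in $Y(F_0,p)$, where $F_0$ is a least one among them. So there are $m$ unit vectors such that each of their sets $\Sigma_F$ contains one.

For $F\in X_A$, consider the set of $m$-tuples of unit vectors with an entry in $\Sigma_F$. These sets are compact, and we have shown that they have the finite intersection property. A tuple in their intersection has the required property. ∎

*Proof of Theorem 3.1.* Start with the family of coordinates, and repeatedly add the functions given by Theorem 6.2. The set $X_A$ can only shrink. For a frame in $X_A$, each step increases the integer

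$$\sum_{i=0}^d\dim\operatorname{span}(A\cap W_i(F))\le(d+1)^2.$$

After at most $(d+1)^2+1$ steps, $X_A$ is empty.

Suppose that $b_A(\cdot,p)$ is excessive for this family, and put $g=b_A(\cdot,p)/2$. No frame is $(A,p,g)$-critical. Hence each frame has an $\eta_F$ with $B_A(F,p,\eta_F;L)\le g(L)$ for large $L$. By Lemma 2, $b_A(L,p)\le g(L)$ for large $L$, which is impossible. This proves part ii. Part i follows from Theorem 4.1. ∎

## 7 Classifying Expressions by Their Cost

### 7.1 Algebraic and Subanalytic Expressions

A function is *globally subanalytic* if it is definable in $\mathbb R_{\mathrm{an}}$. On semialgebraic domains, this includes all algebraic expressions. It also includes non-oscillating expressions in which exp has bounded arguments and ln has arguments in a compact subset of $(0,\infty)$.

**Theorem 7.1.** *For a globally subanalytic problem $f$, exactly one of the following holds.*

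i. *There is a family $\{\ell_1,\dots,\ell_m\}$ such that $f=G(\ell_1,\dots,\ell_m)$, where $G$ is uniformly continuous on the image of $D$ when its arguments and value are measured by $\rho$. For every $p$, $O(\log L)$ passes with $O(\log L)$ bits suffice.*

ii. *$C(L,p)=\Theta(L)$ for every sufficiently large $p$.*

*If $f$ is given by a semialgebraic formula with rational coefficients, it is decidable which case holds.*

*Proof.* The uniform continuity in case i says that the digit demand is bounded in $L$ for each $p$. Theorem 4.1 then gives the stated evaluator, so the cases exclude each other.

Take $A$ from Theorem 3.1 and fix $p$. The sets $D_{\log T}$ form a globally subanalytic family in $T$, and $e^{\rho(u,v)}=\max(u/v,v/u)$ for $uv>0$. Hence

$$\delta(T)=\exp\big(2^{-b_A(\log T,p)}\big)-1$$

is globally subanalytic. It is positive and nonincreasing. Every positive globally subanalytic function is asymptotic to a constant multiple of a power [6]. Thus $b_A(L,p)=\lambda_pL+O(1)$ for some $\lambda_p\ge0$.

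If all $\lambda_p$ vanish, case i holds. Otherwise Theorem 3.1 gives $C(L,p')=\Omega(L)$ for some $p'$, and hence for all larger precisions.

Finally, case i is equivalent to the following statement: for every frame $F$ and every $\varepsilon>0$ there is an $\eta>0$ such that

$$x\in D\cap U(F,\eta),\quad\bar x\in D,\quad\rho_F(x,\bar x)\le\eta\quad\Longrightarrow\quad\rho(f(x),f(\bar x))\le\varepsilon.$$

It follows from case i by Lemma 3. Conversely, together with Lemma 2 it gives a family of bounded demand for each $p$, which excludes case ii by Theorem 4.1. For semialgebraic $f$, replacing $\rho$ by $e^\rho-1$ turns the statement into an equivalent sentence about the real field. Tarski's algorithm decides it. ∎

As an example, take $f=(x_2-x_1^2)^2+x_1^6$ on $\mathbb R^2\setminus\{0\}$. Put $s=2^{-t/10}$ and

$$x(t)=(s,\,s^2+s^3),\qquad\bar x(t)=(s,\,s^2+3s^3).\tag{4}$$

Both points lie in $D_t$ for large $t$, and their values are $2s^6$ and $10s^6$. A nonzero affine function has size $\Omega(s^2)$ on these curves and differs between them by $O(s^3)$. Theorem 5.1 with $g(t)=t/10$ gives $C(L,p)=\Theta(L)$ for $p\ge2$.

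### 7.2 Intermediate Costs

The dichotomy fails once exp and ln are unrestricted.

**Theorem 7.2.** *Let $\gamma$ be definable, with $\log^2t\le\gamma(t)\le t/2$ for large $t$. For sufficiently small $c>0$, the problem*

$$f(x)=(x_2-x_1^2)^2+2^{-\gamma(\log(1/x_3))}\qquad\text{on }(0,1)^2\times(0,c)$$

*has $C(L,p)=\Theta(\gamma(L))$ for every $p\ge2$.*

*Proof.* Choose $c$ so that $\gamma$ is positive, increasing and $C^1$, with bounded derivative, on $[\log(1/c),\infty)$.

On $D_L$ we have $x_3\ge2^{-L}$, so $f\ge2^{-\gamma(L)}$. All the functions $x_i\partial_if$ are bounded, so $f$ is Lipschitz in logarithmic coordinates. The family of coordinates therefore has demand at most $\gamma(L)+O(1)$. Theorem 4.1 gives the upper bound.

For the lower bound, use the curves (4) with $s=2^{-\gamma(t)/10}$ and the common third coordinate $t2^{-t}$. Within distance $2^{-t}$ of them, $f\ge2^{-t/2}$ and $|\partial_3f|/f=O(2^t/t)$. Hence they lie in $D_t$ for large $t$.

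On the curves, the second summand of $f$ is $2^{-\gamma(t)+O(\log t)}=o(s^6)$. So the quotient of the two values tends to $9$. An affine function that involves $x_2$ has size $\Omega(s^2)$, and any other takes equal values on the two curves. Theorem 5.1 applies with $p=0$ and $g=\gamma/10$. ∎

For $\gamma(t)=t^\alpha$ with rational $0<\alpha<1$, this problem is an expression of our grammar.

## 8 Analytic Expressions

In this section, $f$ is analytic and not identically zero on a connected neighbourhood of a compact box $Q$. The domain $D$ is the interior of $Q$ without the zeros of $f$.

### 8.1 Exchanging Memory for Passes

**Theorem 8.1.** *For every $p$ and every $S$ with $\log^2L\le S\le L$, there is an evaluator of precision $p$ with $O(S)$ bits and $O(L\log^2L/S)$ passes. The constants do not depend on $S$.*

*Proof.* We approximate a multiple of $f(x)$ by an integer whose residues are easy to compute, and then probe that integer. Assume that $L$ is large.

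**An integer approximation.** Łojasiewicz's inequality bounds $|f|$ from below by a multiple of a power of the distance to its zeros. So $|f|\ge2^{-c_0L}$ on $D_L$ for some integer $c_0\ge1$. Put $E=(c_0+1)L$ and $m_j=2^j\lceil8\log L\rceil$. Let $J=O(\log L)$ be least with $m_J\ge2E$. Define

$$X_j=\sum_i\lfloor2^{m_j}a_i\rfloor\in\mathbb Z^d,\qquad x^{(j)}=2^{-m_j}X_j,\qquad h_j=x^{(j)}-x^{(j-1)}.$$

Then $\|x-x^{(j)}\|\le L^22^{-m_j}\le2^{-3m_j/4}$, and so $\|h_j\|\le2\cdot2^{-3m_j/8}$. Consequently

$$\Phi(\zeta)=f\Big(x^{(0)}+\sum_{j=1}^Jh_j\zeta^{m_j}\Big)$$

is holomorphic and uniformly bounded for $|\zeta|\le2^{1/4}$. By Cauchy's estimates, its Taylor polynomial of degree $4E$ takes the value $f(x)+O(2^{-E})$ at $\zeta=1$.

This value is a linear combination of monomials $\prod_jh_j^{\nu_j}$, where $\nu_j\in\mathbb N^d$ and $\sum_jm_j|\nu_j|\le4E$. The coefficients depend only on $X_0$. Each monomial is $2^{-4E}$ times an integer polynomial in $X_0,\dots,X_J$. The absolute values of the monomials add up to at most $\prod_j(1-\|h_j\|)^{-d}=O(1)$.

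Round the coefficients to multiples of $2^{-E}$. We obtain an integer $Y$ with

$$2^{-5E}Y=f(x)+O(2^{-E})=f(x)(1+o(1)),\qquad1\le|Y|\le2^{6E}.$$

It is the value at $X_0,\dots,X_J$ of an integer polynomial determined by $X_0$.

One pass with $O(\log L)$ bits finds $X_0$, by addition modulo a suitable power of two. Afterwards, for any prime $q=O(L)$, one pass with $O(\log^2L)$ bits finds all $X_j$ modulo $q$, and hence $Y$ modulo $q$.

**Probing the integer.** By Chebyshev's estimates, there is a product $M\ge2^{7E}$ of $O(L/\log L)$ distinct primes $q=O(L)$. Choose integers $u_q$ with $1/M\equiv\sum_qu_q/q$ modulo $1$. For $k=\lfloor\theta M\rfloor$ we have

$$\theta Y\equiv\sum_q\frac{ku_qY\bmod q}{q}+O(2^{-E})\pmod1.$$

Treat $\lceil S/\log^2L\rceil$ primes in each pass, and accumulate the sum with $O(\log L)$ bits. This performs a probe of tolerance $L^{-O(1)}$ in $O(L\log L/S)$ passes. Lemma 1, with $n=6E$ and $b=p+1$, needs $O(\log L)$ such probes. ∎

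### 8.2 Binary Expansions

The inputs in Section 5 represent their sum redundantly. For a regular curved zero set, this redundancy is not needed. A *binary input* has the terms $a_0,2^{-1}a_1,\dots,2^{-2L}a_{2L}$, where $a_0\in\mathbb Z^d$ and $a_j\in\{0,1\}^d$ for $j\ge1$.

**Theorem 8.2.** *Suppose that $f$ has a zero in the interior of $Q$ at which $\nabla f\ne0$, and that the germ of the zero set there is not contained in a hyperplane. Then every evaluator that has precision $0$ on binary inputs has cost $\Omega(L)$.*

*Proof.* After a permutation of the coordinates, the zero set is locally a graph $x_d=\psi(x_1,\dots,x_{d-1})$ with $\psi$ not affine. The Hessian of $\psi$ is nonzero at some dyadic point $c$. Hence there is a vector $v\in\{0,1\}^{d-1}$ for which $\varphi(s)=\psi(c+sv)$ has $\varphi''(0)\ne0$. Fix a short interval $I=[0,2^{-m})$ such that $2^mc$ is integral and $\varphi''\ne0$ on the closure of $I$.

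Put $k=4\lfloor L/8\rfloor$, $M=2^k$ and $\varepsilon=M^{-1/6}$. For independent uniform $s\in I$ and $\theta\in[1,2]$, consider the points

$$x^\pm=\big(c+sv,\ \varphi(s)\pm\varepsilon\theta/M\big).$$

There $|f|=\Omega(2^{-7L/12})$. So their truncations to $2L$ digits lie in $D_L$ for large $L$, and the sign of $f$ distinguishes $x^+$ from $x^-$.

Write $s=(\alpha+\sigma)/M$ and $x_d^\pm=(\beta+\tau)/M$, with $\alpha,\beta$ integers and $\sigma,\tau\in[0,1)$. Cut the input after digit $k$. Its first part depends only on $(\alpha,\beta)$, and its second part only on $(\sigma,\tau)$.

Let $\Delta$ be the difference between the probabilities of a rectangle $V'\times V$ under the two distributions. We show that

$$|\Delta|=O(M^{-1/12}).\tag{5}$$

Fixing the seed as in Section 5 then gives $\frac13\le2^{2C}O(M^{-1/12})$, so $C=\Omega(L)$.

**Proof for inequality (5).** With $V\subseteq[0,1)^2$, define

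$$H(\sigma,u)=\int_1^2\big(\mathbf 1_V(\sigma,u+\varepsilon\theta)-\mathbf 1_V(\sigma,u-\varepsilon\theta)\big)\,d\theta,$$

$$G(\mu,u)=\int_0^1H(\sigma,u+\mu\sigma)\,d\sigma,\qquad\Gamma(s,u)=\sum_{\beta\in\mathbb Z}|G(\varphi'(s),u-\beta)|.$$

The function $H$ has bounded support and is $O(1/\varepsilon)$-Lipschitz in $u$. Thus $\Gamma$ is $O(1/\varepsilon)$-Lipschitz, and it has period $1$ in $u$. Since $M\varphi(s)=M\varphi(\alpha/M)+\varphi'(\alpha/M)\sigma+O(1/M)$,

$$|\Delta|\le\mathbb E_\alpha\,\Gamma\big(\alpha/M,\,M\varphi(\alpha/M)\big)+O\big(1/(\varepsilon M)\big).$$

Split the range of $\alpha$ into blocks of length $M^{3/4}$. For an integer $h\ge1$, the phase $hM\varphi(\alpha/M)$ has second derivative of order $h/M$. By van der Corput's second derivative test [7, Theorem 2.2], the mean of $e^{2\pi\mathrm ihM\varphi(\alpha/M)}$ over a block is

$$O\big((h/M)^{1/2}+M^{-1/4}h^{-1/2}\big).$$

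The Erdős–Turán inequality [8, Chapter 2], used with $h\le M^{1/4}$, shows that the numbers $M\varphi(\alpha/M)$ in a block have discrepancy $O(M^{-1/4})$ modulo $1$. Within a block, $\alpha/M$ varies by at most $M^{-1/4}$. Koksma's inequality [8, Chapter 2] now gives

$$|\Delta|\le\frac1{|I|}\int_I\int_{\mathbb R}|G(\varphi'(s),u)|\,du\,ds+O\big(M^{-1/4}/\varepsilon\big).$$

By the substitution $\mu=\varphi'(s)$ and the Cauchy–Schwarz inequality, the first term is $O(\|G\|_2)$.

The Fourier transform of $G$ in $u$ is $\widehat H(-\mu\omega,\omega)$. Moreover,

$$|\widehat H(\zeta,\omega)|^2\le\min(4,16\varepsilon^2\omega^2)\,|\widehat{\mathbf 1_V}(\zeta,\omega)|^2\le8\varepsilon|\omega|\,|\widehat{\mathbf 1_V}(\zeta,\omega)|^2.$$

Plancherel's theorem yields

$$\|G\|_2^2=\frac1{2\pi}\iint\frac{|\widehat H(\zeta,\omega)|^2}{|\omega|}\,d\zeta\,d\omega=O(\varepsilon).$$

Thus $|\Delta|=O(\varepsilon^{1/2}+M^{-1/4}/\varepsilon)=O(M^{-1/12})$. ∎

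For $x_1x_2-x_3$ or $x_2-e^{x_1}$, on a box whose interior meets the zero set, Theorems 8.1 and 8.2 determine the necessary number of recomputations up to a factor $O(\log^2L)$.

## 9 Related Work

The question of when recomputation is essential, and the idea of answering it by perturbation analysis, come from [1]. Restarting at a higher precision is the basis of iRRAM [9]. Hyun, Thies and Ziegler [10] assign bit costs to exact real programs and relate them to polynomial time. Their resource is time, whereas ours is memory and passes. Muller [11] and Konečný [12] show that, under regularity assumptions, finite automata on digit streams compute only very restricted real functions. Those results concern one pass and constant memory.

Demmel, Dumitriu, Holtz and Koev [13] study accurate evaluation in rounded arithmetic, where cancellation is harmless in sums and differences of exact inputs. Their structured condition numbers are close in spirit to our digit demand. Their impossibility results restrict the available operations, while our evaluators may use any operations.

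The algorithm of Section 4 adapts the protocols of Nisan [14] and Viola [15] for the sign of a distributed sum. Theorem 8.1 combines the splitting of arguments used in bit-burst evaluation [16] with Chinese remaindering in small space [17].

The closest lower bounds are those of Hatami, Hosseini and Lovett [18] and of Ahmed, Cheung, Hatami and Sareen [19]. They prove that deciding whether a point lies in a halfplane needs linear randomized communication. Göös, Harms, Richter and Sofronova [20] determine the complexity of exact point–line incidence. Our comparison of two nearby distributions on rectangles follows this line of work, and Theorem 8.2 is a version of the halfplane problem for the tangents of a curve. These papers treat particular predicates. Theorem 3.1 treats the values of all definable problems, including singular ones, and identifies the quantity that governs their cost at every growth rate above $\log^2L$.

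For streams of updates, Li, Nguyen and Woodruff [21] reduce one-pass algorithms to linear sketches. Braverman, Chestnut, Woodruff and Yang [22] prove zero-one laws for sums of a function over the coordinates of a long vector. There the dimension grows. Here the dimension is fixed, the number of digits grows, and a single family of affine functions serves for all $L$.

## 10 Conclusion

For a fixed non-oscillating expression of streamed sums, we have characterized the least total memory over all passes by a perturbation analysis, up to the error terms of Theorem 3.1. The analysis must be carried out relative to a suitable finite family of affine functions. Cancellation inside these functions is cheap. The sensitivity that remains has to be paid for, in passes or in memory, by every evaluator.

Several questions remain. We have not bounded the size of the optimal family, and for transcendental expressions we have no procedure that finds it. Our upper bounds do not count time or random bits. For binary expansions, the linear lower bound is proved only at regular curved zeros. Finally, sin and cos of unbounded arguments lie outside our analysis.

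## References

1. S. Keshishzadeh and J. F. Groote. Exact real arithmetic with perturbation analysis and proof of correctness. arXiv preprint, 2015.
2. L. van den Dries. *Tame Topology and O-minimal Structures.* Cambridge University Press, 1998.
3. L. van den Dries and C. Miller. On the real exponential field with restricted analytic functions. *Israel J. Math.* 85, 1994.
4. F. W. J. Olver. A new approach to error arithmetic. *SIAM J. Numer. Anal.* 15, 1978.
5. E. Kushilevitz and N. Nisan. *Communication Complexity.* Cambridge University Press, 1997.
6. L. van den Dries. A generalization of the Tarski–Seidenberg theorem, and some nondefinability results. *Bull. Amer. Math. Soc.* 15, 1986.
7. S. W. Graham and G. Kolesnik. *Van der Corput's Method of Exponential Sums.* Cambridge University Press, 1991.
8. L. Kuipers and H. Niederreiter. *Uniform Distribution of Sequences.* Wiley, 1974.
9. N. Th. Müller. The iRRAM: exact arithmetic in C++. In *Computability and Complexity in Analysis*, LNCS 2064, 2001.
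10. J. Hyun, H. Thies and M. Ziegler. Algorithmic cost in "Exact Real Computation". arXiv:2608.23603, 2026.
11. J.-M. Muller. Some characterizations of functions computable in on-line arithmetic. *IEEE Trans. Comput.* 43, 1994.
12. M. Konečný. Real functions incrementally computable by finite automata. *Theoret. Comput. Sci.* 315, 2004.
13. J. Demmel, I. Dumitriu, O. Holtz and P. Koev. Accurate and efficient expression evaluation and linear algebra. *Acta Numerica* 17, 2008.
14. N. Nisan. The communication complexity of threshold gates. In *Combinatorics, Paul Erdős is Eighty*, 1993.
15. E. Viola. The communication complexity of addition. *Combinatorica* 35, 2015.
16. D. V. Chudnovsky and G. V. Chudnovsky. Computer algebra in the service of mathematical physics and number theory. In *Computers in Mathematics*, 1990.
17. W. Hesse, E. Allender and D. A. M. Barrington. Uniform constant-depth threshold circuits for division and iterated multiplication. *J. Comput. System Sci.* 65, 2002.
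18. H. Hatami, K. Hosseini and S. Lovett. Sign-rank vs. discrepancy. *Theory of Computing* 18(19), 2022.
19. M. Ahmed, T.-M. Cheung, H. Hatami and K. Sareen. Communication complexity and discrepancy of halfplanes. In *SoCG*, 2024.
20. M. Göös, N. Harms, F. K. Richter and A. Sofronova. No constant-cost protocol for point-line incidence. arXiv:2604.03805, 2026.
21. Y. Li, H. L. Nguyen and D. P. Woodruff. Turnstile streaming algorithms might as well be linear sketches. In *STOC*, 2014.
22. V. Braverman, S. R. Chestnut, D. P. Woodruff and L. F. Yang. Streaming space complexity of nearly all functions of one variable on frequency vectors. arXiv:1601.07473, 2016.
23. E. M. Stein. *Harmonic Analysis.* Princeton University Press, 1993.

## Appendix A. Auxiliary Propositions & Lemmas

**Proposition 1.** *Let $1,h_1,\dots,h_r$ be nonzero definable germs of distinct orders, with $\ln|h_i|=O(t)$. Then $h_i^{(k)}/h_i$ is bounded for each $k$, and for large $t$,*

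$$\big|\det(h_i^{(k)}/h_i)_{1\le i,k\le r}\big|\ge t^{-r(r+1)}.$$

*Proof.* By (F1), $(\ln|h_i|)'$ and all its derivatives are bounded. The quotient $h_i^{(k)}/h_i$ is a polynomial in these functions.

For the determinant, we show by induction on $r$ that nonzero definable germs $g_0,\dots,g_r$ of distinct orders have a Wronskian satisfying

$$|\operatorname{Wr}(g_0,\dots,g_r)|\ge t^{-r(r+1)}\prod_i|g_i|$$

for large $t$. The case $r=0$ is clear. Put $k_i=g_i/g_0$ for $i\ge1$. Then

$$\operatorname{Wr}(g_0,\dots,g_r)=g_0^{r+1}\operatorname{Wr}(k_1',\dots,k_r').$$

Each $k_i$ tends to $0$ or $\pm\infty$, so $k_i'/k_i$ is not integrable. By eventual comparability, $|k_i'|\ge t^{-2}|k_i|$ for large $t$.

The $k_i'$ have distinct orders. Indeed, if $k_i'$ and $k_j'$ had the same order, both or neither would be integrable. Then $k_i$ and $k_j$ would both tend to $0$ or both tend to $\pm\infty$. By l'Hôpital's rule they would have the same order, which is false for $i\ne j$.

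The induction hypothesis now gives the exponent $(r-1)r+2r=r(r+1)$. Apply the result to $1,h_1,\dots,h_r$. ∎

**Proposition 2.** *Let $y$ be a $C^{r+1}$ curve in $\mathbb R^r$ on an interval $J$ of length at most $1$. Suppose that its first $r+1$ derivatives are bounded by $K$, and that $|\det(y',\dots,y^{(r)})|\ge\delta$ with $0<\delta\le1$. Then, for $|\xi|\ge1$,*

$$\left|\int_Je^{\mathrm i\xi\cdot y(t)}\,dt\right|\le c(r,K)\,\delta^{-3}|\xi|^{-1/r}.$$

*Proof.* Put $\lambda=|\xi|$ and $\phi=\xi\cdot y/\lambda$. By Cramer's rule, $\max_{1\le k\le r}|\phi^{(k)}(t)|\ge2c_1\delta$, where $c_1=c_1(r,K)>0$. So $J$ splits into $O(1/\delta)$ intervals, on each of which $|\phi^{(k)}|\ge c_1\delta$ for one fixed $k$.

If $k\ge2$, van der Corput's lemma [23, Chapter VIII, §1] bounds the integral over such an interval by $O((\lambda\delta)^{-1/k})$. If $k=1$, integration by parts and the bound on $\phi''$ give $O(\lambda^{-1}\delta^{-2})$. Adding these bounds proves the claim. ∎

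**Lemma 1.** *Let $n\ge2$ and $b\ge1$ be integers, and let $2^{-n}\le|z|\le2^n$. A randomized procedure finds a rational $\tilde z$ with $\rho(z,\tilde z)\le2^{-b}$, with probability $1-O(1/n)$. It makes $O(\log n)$ probes of tolerance $n^{-2}$ and a final probe of tolerance $2^{-b-4}n^{-2}$. It keeps $O(\log n)$ bits between probes.*

*Proof.* Put $\varepsilon=n^{-2}$. To *test* an integer $j$, probe with $\theta$ uniform in $[0,2^j]$. Answer "small" if the result is within $2\varepsilon$ of an integer.

If $2^j|z|\le\varepsilon$, the answer is always "small". If $2^j|z|\ge1$, then $\theta z$ is uniform on an interval of length at least $1$. In that case the answer is "small" with probability at most $12\varepsilon$.

Start with $j_-=-n-1$ and $j_+=n$. Repeatedly test an integer midpoint. It replaces $j_-$ if the answer is "small", and $j_+$ otherwise. Except with probability $O(\varepsilon\log n)$, the inequalities $2^{j_-}|z|<1$ and $2^{j_+}|z|>\varepsilon$ are preserved.

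When $j_+=j_-+1$, the multiplier $\theta=2^{j_--2}$ satisfies $\varepsilon/8<|\theta z|<1/4$. Make the final probe with this multiplier, and take the representative of its result in $[-\frac12,\frac12)$. This gives $\theta z$, and hence $z$, with relative error at most $2^{-b-1}$. ∎

**Lemma 2.** *For any choice of numbers $\eta_F>0$, one for each frame, finitely many of the sets $U(F,\eta_F)$ cover $\mathbb R^d$.*

*Proof.* We prove the corresponding statement for ordered bases of linear functionals on a real vector space $V$. The lemma follows by restriction to the points $(1,x)\in\mathbb R^{d+1}$. We use induction on $\dim V$. In dimension one, each set is all of $V$.

Let $v\ne0$, and choose $\ell_0$ with $\ell_0(v)\ne0$. Every basis $F'$ of the functionals vanishing at $v$ extends to a basis $(\ell_0,F')$. By induction, finitely many sets $U(F',\eta_{(\ell_0,F')})$ cover $V/\mathbb Rv$.

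For the first member $\ell_1$ of each of these $F'$, impose the inequality $|\ell_1|<\eta_{(\ell_0,F')}|\ell_0|$. Together these inequalities define an open cone containing $v$. That cone is covered by the sets belonging to the finitely many bases $(\ell_0,F')$. Compactness of the unit sphere completes the induction. ∎

**Lemma 3.** *Let $A$ be a finite set of affine functions, and suppose that $\ell$ does not improve $A$ at the frame $F$. Then there are $\eta,c>0$ such that*

$$\rho(\ell(x),\ell(\bar x))\le c\,\rho_A(x,\bar x)$$

*whenever $x\in U(F,\eta)$ and $\rho_A(x,\bar x)\le\eta$.*

*Proof.* We may assume that $\ell\ne0$. Let $i$ be largest with $\ell\in W_i(F)$. By hypothesis, $\ell=\sum_mc_mm$, where $m$ ranges over $A\cap W_i(F)$.

For small $\eta$ and $x\in U(F,\eta)$, we have $|\ell(x)|\ge c_1|\ell_i(x)|$ and $|m(x)|\le c_2|\ell_i(x)|$, with positive constants $c_1,c_2$. Therefore

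$$|\ell(\bar x)-\ell(x)|\le2\rho_A(x,\bar x)\sum_m|c_m|\,|m(x)|\le c_3\,\rho_A(x,\bar x)\,|\ell(x)|.$$

After decreasing $\eta$ so that $c_3\eta\le\frac12$, the claim holds with $c=2c_3$. ∎
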